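\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}

\title{The worst-case error of the projected stochastic subgradient method for all step sizes and all averaging weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the worst-case error of the projected stochastic subgradient method for every sequence of step sizes and every weighted average of the iterates, on convex and on strongly convex problems. The answer is a single formula, built from a one-sided maximal function of the weights. It gives a necessary and sufficient condition for an averaging scheme to reach the rate $O(1/T)$. It also settles, in the worst case, a question of Lacoste-Julien, Schmidt and Bach about larger step sizes. No non-increasing sequence of steps has the rate $O(1/T)$ for every strong convexity constant, but a fixed sequence with recurrent large steps does, and we find the best possible dependence on the unknown constant.
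\end{abstract}

\section{Introduction}

Let $f$ be $\mu$-strongly convex on a closed convex set $K\subset\mathbb{R}^d$, where $\mu=0$ is allowed, and let $w^\ast$ minimize $f$ on $K$. As in~\cite{lsb}, we start from $w_0\in K$ and compute
\begin{equation}\label{eq:update}
w_t=\Pi_K(w_{t-1}-\gamma_tg_t),\qquad \bar w=\sum_{t=0}^T\pi_tw_t ,
\end{equation}
where $\Pi_K$ is the Euclidean projection. The steps $\gamma_t>0$ and the weights $\pi_t\geqslant0$ are deterministic, and the weights sum to one. They are otherwise arbitrary. The variables $w_t$ and $g_t$ are adapted to a filtration $(\F_t)$, and we assume:
\begin{itemize}
\item[(a)] $f'(w_{t-1}):=\E(g_t|\F_{t-1})$ is a subgradient of $f$ at $w_{t-1}$, for $1\leqslant t\leqslant T+1$;
\item[(b)] $\E\|g_t\|^2\leqslant B^2$, for $1\leqslant t\leqslant T+1$;
\item[(c)] $\E\|w_0-w^\ast\|^2\leqslant D^2$, where $D=\infty$ is allowed if $\mu>0$.
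\end{itemize}
The \emph{worst-case error} $\Err$ is the supremum of $\E f(\bar w)-f(w^\ast)$ over all such problems, in all dimensions. Its order is known for several particular pairs of steps and weights, each through its own argument (see Section~\ref{sec:discussion}). We compute it for all pairs.

For any sequence $x$, write $x[s,t]=x_s+\dots+x_t$. With the convention $1/0=\infty$, set
\[
\gamma_0=\frac DB,\qquad \eta_t=\min\Big\{\gamma_t,\frac1\mu\Big\},\qquad \theta_t=1-\mu\eta_t,\qquad \Theta_{s,t}=\prod_{r=s+1}^t\theta_r,
\]
and define
\begin{equation}\label{eq:phi}
\Phi=\sum_{s=0}^T\eta_s^2\,\max_{s\leqslant t\leqslant T}\frac{\pi[s,t]}{\Lambda_{s,t}},
\qquad\text{where}\qquad
\Lambda_{s,t}=\sum_{r=s}^t\frac{\eta_r}{\Theta_{s,r}^2}.
\end{equation}

\begin{theorem}\label{thm:main}
For all $\mu$, $B$, $D$ and $T$, all steps and all weights,
\[
\frac1{768}\,B^2\Phi\;\leqslant\;\Err\;\leqslant\;\frac72\,B^2\Phi .
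\]
The lower bound already holds in dimension one. It also holds without any randomness, in dimension at most $T+1$, for exact subgradients of a function that is $B$-Lipschitz on $K$.
\end{theorem}

We prove this in Section~\ref{sec:analysis}. Section~\ref{sec:comparison} uses it to decide which averages work, which one is best, and what larger steps can achieve.

\section{Motivating example}\label{sec:example}

The note~\cite{lsb} shows that weights proportional to $t+1$ give the rate $O(1/T)$, compares six averaging schemes on support vector machines, and ends by asking whether larger steps can bring the better and more robust rates that they bring for smooth problems~\cite{bm}. A small example suggests how all such schemes should be compared.

Take $\mu=0$, $K=[0,\infty)$ and $f(w)=w$. The iterate then behaves like the workload of a queue, which drains by $\gamma_t$ at step $t$. A variance of order one lets the noise at step $s$ push the iterate up by $H$ with probability about $\gamma_s^2/H^2$. If $H$ is a little larger than $\gamma[s,t]$, this push is still felt at time $t$. It therefore adds about $\gamma_s^2\,\pi[s,t]/\gamma[s,t]$ to the expected error. Choosing the worst $t$ for each $s$ leads to
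\[
\sum_{s=0}^T\gamma_s^2\,\max_{t\geqslant s}\frac{\pi_s+\dots+\pi_t}{\gamma_s+\dots+\gamma_t},
\]
which is $\Phi$ for $\mu=0$. We will make this computation rigorous, and show that no problem is worse by more than a constant factor.

\section{Convergence analysis}\label{sec:analysis}

We may assume $w^\ast=0$. Write $f(w)-f(0)=h(w)+\frac\mu2\|w\|^2$. The function $h$ is convex and non-negative on $K$, with $h(0)=0$, and $h'(w)=f'(w)-\mu w$ is a subgradient of $h$. Set $h_t=\E h(w_t)$ and $k_t=g_t-\mu w_{t-1}$. Since $w^\top f'(w)\geqslant\mu\|w\|^2$, we have $\E\|k_t\|^2\leqslant B^2-\mu^2\E\|w_{t-1}\|^2$. Hence
\begin{equation}\label{eq:apriori}
\E\|k_t\|^2\leqslant B^2,\qquad \E\|h'(w_t)\|^2\leqslant B^2,\qquad \mu^2\,\E\|w_t\|^2\leqslant B^2 .
\end{equation}
We will also use the sequences
\[
R_t=\theta_t^2R_{t-1}+\eta_t^2,\qquad S_t=\theta_t^2S_{t-1}+\eta_t,\qquad R_{-1}=S_{-1}=0 .
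\]
By induction, $\mu S_t\leqslant1$ and $\mu^2R_t\leqslant1$.

Call a step $t\geqslant1$ \emph{long} if $\mu\gamma_t\geqslant1$, and \emph{short} otherwise. A short step reads $w_t=\Pi_K(\theta_tw_{t-1}-\eta_tk_t)$. Let $u\in K$ be $\F_{t-1}$-measurable, with $\E\|u\|^2$ and $\E h(u)$ finite. Since $\theta_tu\in K$,
\begin{equation}\label{eq:dist}
\E\|w_t-\theta_tu\|^2\leqslant\theta_t^2\,\E\|w_{t-1}-u\|^2-2\eta_t\theta_t\big(h_{t-1}-\E h(u)\big)+\eta_t^2B^2 .
\end{equation}
Taking $u=0$ at short steps, and using~\eqref{eq:apriori} and (c) at the other indices, we get
\begin{equation}\label{eq:R}
\E\|w_t\|^2\leqslant B^2R_t .
\end{equation}
At a short step we also have $\|w_t-\theta_tw_{t-1}\|\leqslant\eta_t\|k_t\|$, so that
\[
h(w_t)\leqslant h(\theta_tw_{t-1})+\eta_t\|h'(w_t)\|\,\|k_t\|,\qquad\text{and thus}\qquad h_t\leqslant\theta_th_{t-1}+\eta_tB^2 .
\]
Inserting this in~\eqref{eq:dist} and using $\theta_t\E h(u)\leqslant\E h(u)$ gives
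\begin{equation}\label{eq:onestep}
2\eta_t\big(h_t-\E h(u)\big)\leqslant\theta_t^2\,\E\|w_{t-1}-u\|^2-\E\|w_t-\theta_tu\|^2+3\eta_t^2B^2 .
\end{equation}

\subsection{Classical analysis}

Cut $\{0,\dots,T\}$ into \emph{epochs} by starting a new one at each long step. If $s<t$ lie in different epochs, then $\Lambda_{s,t}=\infty$. So $\Phi$ is a sum over epochs, and each term only involves the steps and weights of its own epoch. The sequences $R$ and $S$ also restart with each epoch.

Consider one epoch, and renumber it to start at $0$. Put
\[
P_t=\Theta_{0,t}^{-2},\qquad \nu_t=\eta_tP_t,\qquad \sigma_t=\eta_t^2P_t,\qquad M_s=\max_{t\geqslant s}\frac{\pi[s,t]}{\nu[s,t]} .
\]
Then $\Lambda_{s,t}=\nu[s,t]/P_s$, so the epoch contributes $\sum_s\sigma_sM_s$ to $\Phi$. Moreover $R_t/S_t=\sigma[0,t]/\nu[0,t]$.

Fix $1\leqslant s\leqslant t$. At each step $r\in[s,t]$, apply~\eqref{eq:onestep} with $u=\Theta_{s-1,r-1}w_{s-1}$, which satisfies $h(u)\leqslant h(w_{s-1})$, and multiply by $P_r$. The distances telescope because $P_r\theta_r^2=P_{r-1}$, and the first one is zero. This gives
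\begin{equation}\label{eq:interval}
\sum_{r=s}^t\nu_r\,(h_r-h_{s-1})\leqslant\frac32B^2\,\sigma[s,t].
\end{equation}
The inequality also holds for $s=0$, with $h_{-1}=0$. To see this, take $u=0$ at steps $1,\dots,t$, and use $\E\|w_0\|^2\leqslant B^2\eta_0^2$ and $h_0\leqslant\E\,w_0^\top h'(w_0)\leqslant B^2\eta_0$.

The usual telescoping proofs use the single interval $[0,T]$, and so the steps dictate the weights. To handle other weights we combine many intervals.

\subsection{New analysis}

The right intervals are the components of the level sets of $M$. The next lemma only uses that $\nu_t>0$ and $\pi_t\geqslant0$.

\begin{lemma}\label{lem:max}
Let $(a_t)$ and $(e_t)$ be real sequences on $\{0,\dots,n\}$, and let $a_{-1}=0$. If $\sum_{r=s}^t\nu_r(a_r-a_{s-1})\leqslant e[s,t]$ for all $0\leqslant s\leqslant t\leqslant n$, then $\sum_t\pi_ta_t\leqslant\sum_se_sM_s$.
\end{lemma}

\begin{proof}
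For $\lambda\geqslant0$, define $Q_{n+1}(\lambda)=0$ and
\begin{equation}\label{eq:Q}
Q_s(\lambda)=\big(\pi_s-\lambda\nu_s+Q_{s+1}(\lambda)\big)_+ .
\end{equation}
By backward induction, the expression in parentheses equals $\max_{t\geqslant s}(\pi[s,t]-\lambda\nu[s,t])$. It is positive for $\lambda<M_s$, zero at $\lambda=M_s$ and negative beyond. In particular,
\begin{equation}\label{eq:key}
\nu_sM_s-Q_{s+1}(M_s)=\pi_s .
\end{equation}
Let $\ell_s(\lambda)$ be the $\nu$-mass of the longest interval starting at $s$ on which $M>\lambda$, or zero if there is none. Then $\ell_s=(\nu_s+\ell_{s+1})1_{\lambda<M_s}$. Differentiating~\eqref{eq:Q} shows that $-Q_s'=\ell_s$, except at finitely many $\lambda$.

Call a maximal interval of $\{s:M_s>\lambda\}$ a \emph{run}. Summing the hypothesis over the runs gives
\[
\sum_{s=0}^na_s\Big(\nu_s1_{\lambda<M_s}-\ell_{s+1}(\lambda)1_{\lambda\geqslant M_s}\Big)\leqslant\sum_{s=0}^ne_s1_{\lambda<M_s}.
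\]
Now integrate over $\lambda\in(0,\infty)$. By~\eqref{eq:key}, the coefficient of $a_s$ becomes exactly $\pi_s$.
\end{proof}

Applying the lemma to~\eqref{eq:interval} and summing over epochs, we obtain
\begin{equation}\label{eq:hbound}
\E h(\bar w)\leqslant\sum_t\pi_th_t\leqslant\frac32B^2\Phi .
\end{equation}

The same lemma controls the quadratic part of $f$. Let $x_t=\sqrt{R_t/S_t}$, fix $z>0$ and put $a_t=(x_t-z)_+$. Within an epoch, with $x_{-1}=0$, we have for $s\leqslant r\leqslant t$
\[
x_r^2=\frac{\sigma[0,s-1]+\sigma[s,r]}{\nu[0,s-1]+\nu[s,r]}\leqslant\max\Big\{x_{s-1}^2,\ \frac{\sigma[s,t]}{\nu[s,r]}\Big\}.
\]
It follows that
\[
\sum_{r=s}^t\nu_r(a_r-a_{s-1})\leqslant\sum_{r=s}^t\nu_r\bigg(\sqrt{\frac{\sigma[s,t]}{\nu[s,r]}}-z\bigg)_+
\leqslant\int_0^\infty\bigg(\sqrt{\frac{\sigma[s,t]}{v}}-z\bigg)_+dv=\frac{\sigma[s,t]}z .
\]
Lemma~\ref{lem:max}, summed over epochs, gives $\sum_t\pi_tx_t\leqslant z+\Phi/z$. We choose $z=\sqrt\Phi$ and use $\mu S_t\leqslant1$:
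\begin{equation}\label{eq:sqrt}
\sum_t\pi_t\sqrt{\mu R_t}\leqslant2\sqrt\Phi .
\end{equation}
By~\eqref{eq:R} and Minkowski's inequality, $\frac\mu2\E\|\bar w\|^2\leqslant2B^2\Phi$. Together with~\eqref{eq:hbound}, this proves the upper bound of Theorem~\ref{thm:main}.

\subsection{Matching lower bound}\label{sec:lower}

Replacing $f(w)$ by $\lambda^2f(w/\lambda)$ and $K$ by $\lambda K$ multiplies $B$ and $D$ by $\lambda$ and the error by $\lambda^2$, and leaves $\mu$ and $\Phi$ unchanged. So we may assume $B=3/2$. We take
\[
K=[0,\infty),\qquad f(w)=\frac w4+\frac\mu2w^2 .
\]

\paragraph{Construction.} For each $s$, let $\tau_s$ attain the maximum in~\eqref{eq:phi}, with $\Lambda_{s,\tau_s}<\infty$. Set
\[
H_s=\sum_{r=s}^{\tau_s}\frac{\eta_r}{\Theta_{s,r}}\geqslant\eta_s,\qquad p_s=\frac{\eta_s^2}{8H_s^2}.
\]
We will need the inequality
\begin{equation}\label{eq:H}
H_s\leqslant2\,\Theta_{s,\tau_s}\Lambda_{s,\tau_s}.
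\end{equation}
To prove it, let $G_r=\sum_{j=s}^r\eta_j/\Theta_{s,j}$. By induction, $1/\Theta_{s,r}=\theta_s+\mu G_r$, so $1/(\Theta_{s,r}G_r)$ is non-increasing in $r$. Therefore
\[
\Lambda_{s,\tau_s}=\sum_{r=s}^{\tau_s}\frac{G_r-G_{r-1}}{\Theta_{s,r}}
\geqslant\frac1{\Theta_{s,\tau_s}H_s}\sum_{r=s}^{\tau_s}G_r(G_r-G_{r-1})\geqslant\frac{H_s}{2\Theta_{s,\tau_s}} .
\]

Let $\chi_0,\dots,\chi_T$ be independent Bernoulli variables with means $p_0,\dots,p_T$. Let $w_0=H_0\chi_0$ and $g_{T+1}=f'(w_T)$. For $1\leqslant t\leqslant T$, let
\[
g_t=f'(w_{t-1})-\xi_t,\qquad \xi_t=\beta_t\,\frac{\chi_t-p_t}{1-p_t},\qquad
\beta_t=\frac14+\mu\Big(1-\frac{\eta_t}{\gamma_t}\Big)w_{t-1}+\frac{H_t}{\gamma_t}\geqslant0 .
\]
Condition (a) holds. The update~\eqref{eq:update} becomes
\begin{equation}\label{eq:queue}
w_t=\begin{cases}\theta_tw_{t-1}+H_t&\text{if }\chi_t=1,\\ (\theta_tw_{t-1}-d_t)_+&\text{if }\chi_t=0,\end{cases}
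\end{equation}
with a deterministic $d_t\in[0,\eta_t/2]$. The first line follows by substitution. For the second, a long step with $\chi_t=0$ sends the iterate to $0$, and $\theta_t=0$. At a short step we have $\beta_t\leqslant\frac54H_t/\eta_t$, and since $p_t/(1-p_t)\leqslant\eta_t^2/(7H_t^2)$,
\[
d_t=\frac{\eta_t}4+\frac{\eta_t\beta_tp_t}{1-p_t}\leqslant\frac37\eta_t .
\]

\paragraph{Second moments.} At $t=0$ and at long steps, $\E w_t^2=\eta_t^2/8$. In particular (c) holds. At a short step, $\E\xi_t^2=\beta_t^2p_t/(1-p_t)\leqslant1/4$ and $w_t\leqslant|\theta_tw_{t-1}+\eta_t\xi_t|$. By induction, $\E w_t^2\leqslant R_t/4$, and so $\mu^2\E w_t^2\leqslant1/4$ for all $t$. At a long step this gives $(\E\beta_t^2)^{1/2}\leqslant\frac74H_t/\eta_t$, hence $\E\xi_t^2\leqslant7/16$. In every case,
\begin{equation}\label{eq:norms}
(\E g_t^2)^{1/2}\leqslant\frac14+\frac12+\frac34=B .
\end{equation}

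\paragraph{Mean of the iterates.} Fix $t$ and let $\mathcal S=\{s:s\leqslant t\leqslant\tau_s\}$. Put $e_r=\Theta_{r,t}\eta_r$ for $r\leqslant t$, and $y_s=\Theta_{s,t}H_s>0$ for $s\in\mathcal S$. Then
\[
e[s,t]\leqslant y_s,\qquad p_s=\frac{e_s^2}{8y_s^2}.
\]
If $s\in\mathcal S$ and $\chi_s=1$, then~\eqref{eq:queue} gives $w_t\geqslant y_s-\frac12e[s+1,t]\geqslant y_s/2$.

For $z>0$, let $\mathcal S_z=\{s\in\mathcal S:z<y_s\leqslant2z\}$. The bound $e[s,t]\leqslant y_s$, applied to the first element of $\mathcal S_z$, shows that $\sum_{\mathcal S_z}e_s\leqslant2z$. Hence $\sum_{\mathcal S_z}p_s\leqslant1/2$. By independence and Bonferroni's inequality,
\[
\mathbb P(2w_t>z)\geqslant\frac34\sum_{s\in\mathcal S_z}p_s .
\]
We integrate over $z$, and then use $\Theta_{s,t}\geqslant\Theta_{s,\tau_s}$ and~\eqref{eq:H}:
\[
2\,\E w_t\geqslant\frac38\sum_{s\in\mathcal S}p_sy_s=\frac3{64}\sum_{s\in\mathcal S}\frac{\eta_s^2\,\Theta_{s,t}}{H_s}\geqslant\frac3{128}\sum_{s\in\mathcal S}\frac{\eta_s^2}{\Lambda_{s,\tau_s}} .
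\]
Multiplying by $\pi_t$ and summing over $t$ gives $\E\bar w\geqslant\frac3{256}\Phi$. Thus $\E f(\bar w)\geqslant\frac3{1024}\Phi=B^2\Phi/768$.

\paragraph{Removing the noise.} We now view the random variables $w_t$, $\xi_t$ and $g_t$ as vectors in the Euclidean space of functions of $(\chi_0,\dots,\chi_T)$, with inner product $\langle V,W\rangle=\E VW$. Define
\[
F(W)=\frac\mu2\langle W,W\rangle+\frac14\langle1,W\rangle+\max\big\{0,-\langle\xi_1,W\rangle,\dots,-\langle\xi_T,W\rangle\big\},
\]
and let $K'$ be the convex hull of $0,w_0,\dots,w_T$.

For $j<t$ we have $\langle\xi_t,w_j\rangle=0$. For $j\geqslant t$, \eqref{eq:queue} shows that $w_j$ is non-decreasing in $\chi_t$, while $\beta_t\geqslant0$ does not depend on $\chi_t$. Conditioning on the other Bernoulli variables gives $\langle\xi_t,w_j\rangle\geqslant0$. So the maximum in $F$ vanishes on $K'$, and the piece $-\langle\xi_t,\cdot\rangle$ is active at $w_{t-1}$. This means that $g_t$ is an \emph{exact} subgradient of $F$ at $w_{t-1}$.

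The vector $w_t=(w_{t-1}-\gamma_tg_t)_+$ is the projection of $w_{t-1}-\gamma_tg_t$ on the cone of non-negative functions. It lies in the subset $K'$ of that cone, so it is also the projection on $K'$. Thus $(w_t)$ is a run of the deterministic method on $(F,K')$. The minimum of $F$ on $K'$ is $F(0)=0$, and $F(\bar w)=\E f(\bar w)$. The three bounds in~\eqref{eq:norms} show that $F$ is $B$-Lipschitz on $K'$. Finally, we restrict $F$ to the span of $w_0,\dots,w_T$ and project each $g_t$ on this span, which leaves the iterates unchanged. This completes the proof of Theorem~\ref{thm:main}.

\section{Comparison of schemes}\label{sec:comparison}

Unless stated otherwise, we now take $\mu>0$ and $D=\infty$, which is the setting of~\cite{lsb}. The letter $C$ denotes absolute constants, and $\asymp$ denotes equality up to constant factors.

\subsection{Which averages give the rate $O(1/T)$?}

For the usual steps, $\Phi$ is an entropy. Extend $\pi$ by zero beyond $T$. Let $I_j=\{t:2^j\leqslant t+1<2^{j+1}\}$, and let $\bar\pi_t$ be the mean of $\pi$ over the block $I_j$ that contains $t$. The following is proved in Appendix~\ref{app:entropy}.

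\begin{theorem}\label{thm:entropy}
Let $\gamma_t=\frac c{\mu(t+b)}$, with $c>1/2$ and $b\geqslant0$. For all weights, with constants depending only on $b$ and $c$,
\[
\Err\asymp\frac{B^2}\mu\sum_{t:\,\pi_t>0}\frac{\pi_t}{t+1}\Big(1+\log_+\frac{\pi_t}{\bar\pi_t}\Big).
\]
\end{theorem}

An average can therefore miss the optimal rate for only two reasons: too much weight on early iterates, or weight concentrated on too few iterates. Substitution gives the following orders.

\begin{center}
\begin{tabular}{ll}
\hline
Weights & Order of $\mu T\Err/B^2$\\
\hline
last iterate, or uniform on all iterates & $\log T$\\
proportional to $(t+1)^k$, for a fixed real $k>0$ & $1$\\
uniform on \emph{any} $n$ iterates of the second half & $1+\log(T/n)$\\
exponential moving average with rate $1/n$, $n\leqslant T/(2\log T)$ & $\log(T/n)$\\
\hline
\end{tabular}
\end{center}

By the third line, averaging $n$ widely spaced checkpoints is no better in the worst case than averaging the last $n$ iterates. For short windows, no other horizon-free choice of steps removes the logarithm (Appendix~\ref{app:window}):

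\begin{theorem}\label{thm:window}
Let $n_T\geqslant1$ be real numbers such that $n_T$ and $T/n_T$ are non-decreasing and $T/n_T\to\infty$. Take any infinite sequence of steps and, for each $T$, any weights supported in $(T-n_T,T]$. Then
\[
\limsup_{T\to\infty}\ \frac{\mu T\,\Err}{B^2\log(T/n_T)}\geqslant\frac1C .
\]
\end{theorem}

\subsection{The best average for given steps}

\begin{corollary}\label{cor:best}
For any $\mu\geqslant0$, any $D$ and any steps, $\min_\pi\Phi=\min_{t\leqslant T}R_t/S_t$. The value $R_t/S_t$ is reached by the running average defined by $\bar w_0=w_0$ and
\[
\bar w_t=\Big(1-\frac{\eta_t}{S_t}\Big)\bar w_{t-1}+\frac{\eta_t}{S_t}w_t .
\]
\end{corollary}

\begin{proof}
In each epoch, Lemma~\ref{lem:max} applies with $e=\sigma$ and with $a$ constant, equal to $\min_tR_t/S_t$. Summing over epochs gives the lower bound. The weights of $\bar w_t$ are $\eta_s\Theta_{s,t}^2/S_t$ for $s\leqslant t$. They vanish before the epoch of $t$ and are proportional to $\nu_s$ within it, so they give $\Phi=\sigma[0,t]/\nu[0,t]$.
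\end{proof}

For $\gamma_t=1/(\mu t)$, the minimizing weights are proportional to $t$, and $\Phi=2/(\mu(T+1))$. Up to a shift of the index, this is the scheme of~\cite{lsb}, with the steps that were preferred in its experiments.

\subsection{Larger step sizes}

The ratio $R_t/S_t$ is a weighted mean of $\eta_0,\dots,\eta_t$. So for non-increasing steps, every average has $\Err\geqslant\frac{B^2}{768}\min\{\gamma_T,1/\mu\}$. In particular, steps $t^{-\alpha}$ with $\alpha<1$ cannot beat the rate $T^{-\alpha}$.

In the smooth case, larger steps also remove the need to know $\mu$. This benefit does carry over, provided that the large steps keep coming back. Say that an infinite sequence of steps has \emph{price $A$ at $\mu$} if, for every $T\geqslant1$, some weights give $\Err\leqslant AB^2/(\mu T)$. Call a sequence $(A_k)_{k\in\mathbb Z}$ in $[1,\infty)$ \emph{regular} if it is non-increasing up to some index, non-decreasing afterwards, and satisfies $2/3\leqslant A_{k+1}/A_k\leqslant3/2$. The following is proved in Appendix~\ref{app:robust}.

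\begin{theorem}\label{thm:robust}
\leavevmode
\begin{itemize}
\item[(i)] If non-increasing steps have price $A$ at $\mu$ and a finite price at $\mu/\kappa$, then $A\geqslant\kappa/C$. Hence no non-increasing sequence has the rate $O(1/T)$ for all $\mu>0$.
\item[(ii)] Let $(A_k)$ be regular, with $\sum_k1/A_k\leqslant1$. Then there is a single sequence of steps that has price $CA_k$ at every $\mu\in[2^k,2^{k+1})$, for every $k$. The weights do not depend on $\mu$ either.
\item[(iii)] Conversely, let $(A_k)$ be regular and let $Z\subset\mathbb Z$. If a sequence of steps has price $A_k$ at $2^k$ for all $k\in Z$, then $\sum_{k\in Z}1/A_k\leqslant C$.
\end{itemize}
\end{theorem}

The steps in (ii) come in cycles $j=0,1,2,\dots$. Cycle $j$ has one stage for each $k$ with $A_k\leqslant2^j$, in increasing order of $k$. Stage $k$ consists of $\lfloor2^j/A_k\rfloor$ equal steps whose sum is $2^{-k}$. The output is the uniform average over the last stage of the last completed cycle, or $w_0$ if there is no such stage. Two cases are worth noting:
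\begin{itemize}
\item[--] With $A_k=(|k|+5)^2$, one fixed method satisfies $\Err\leqslant C(1+\log^2\mu)\,B^2/(\mu T)$ for all $\mu$, $B$ and $T$.
\item[--] If $\mu$ is known up to a factor $\kappa\geqslant2$, the best uniform price is of order $\kappa$ for non-increasing steps, and of order $\log\kappa$ for general steps. For the upper bounds, tune to the smallest $\mu$ in the first case. In the second, take $A_k$ constant over the range and growing geometrically outside it.
\end{itemize}

\section{Discussion}\label{sec:discussion}

\begin{itemize}
\item[--] The rate $O(1/T)$ was obtained with restarts in~\cite{hk}, with suffix averages in~\cite{rss}, and with polynomial weights in~\cite{lsb,sz}. Grimmer and Li~\cite{gl} treat general steps, with weights matched to the steps. In Theorem~\ref{thm:main} the weights and the steps are unrelated, and the bound is tight for each pair.

\item[--] Comparing with an earlier iterate, as in~\eqref{eq:interval}, is an idea of Zhang~\cite{zhang} and Shamir and Zhang~\cite{sz}. It underlies the optimal last-iterate schedule of~\cite{jnn}. Moving reference points were used by Zamani and Glineur~\cite{zg}, who found exact last-iterate constants, and last-iterate upper bounds for general steps appear in~\cite{zg,lz,dcmm}. Lemma~\ref{lem:max} extends this approach from a point mass to arbitrary weights. Its level sets are those of the rising sun lemma of Riesz~\cite{riesz}, and Theorem~\ref{thm:entropy} uses the argument of Stein's $L\log L$ theorem~\cite{stein}.

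\item[--] Earlier lower bounds concern particular schemes. Rakhlin et al.~\cite{rss} treat the uniform average. Harvey et al.~\cite{hlpr} treat the last iterate and combinations of the last $n$ iterates, with the standard steps. Beretta et al.~\cite{bccp} show that, under a variance bound alone, the last iterate is suboptimal even in dimension one. De Feo~\cite{defeo} shows that $(\log T)/T$ is the best horizon-free rate for the last iterate; that lower bound is the case $n_T=1$ of Theorem~\ref{thm:window}. Zhu et al.~\cite{zzx} study the limits of outputs in the convex hull of the iterates, a question close to that of Corollary~\ref{cor:best}.

\item[--] The steps of Theorem~\ref{thm:robust}(ii) combine geometric step decay, analyzed with logarithmic factors in $T$ in~\cite{wmj}, with warm restarts~\cite{lh}. What is new is the allocation of time among the stages, which removes the factors in $T$, and the converse (iii). Steps that depend on the observed subgradients, as in~\cite{ch}, are not covered by our lower bounds.

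\item[--] Assumption (b) concerns the actual trajectory. For the unconstrained support vector machine it is verified in~\cite{lsb} for steps at most $1/\mu$. With the large steps of Theorem~\ref{thm:robust}(ii), one should project on a bounded set.

\item[--] The function $F$ of Section~\ref{sec:lower} is a quadratic plus a maximum of linear functions, like the objective of a structured support vector machine. However, our hard problems use a constraint and are built for the given steps and weights. What replaces $\Phi$ for a binary support vector machine with independent, identically distributed data?
\end{itemize}

\appendix

\section{Entropy formula for the usual steps}\label{app:entropy}

We prove Theorem~\ref{thm:entropy}. Since $\mu\Phi$ depends on the steps only through $\mu\eta_t$, we take $\mu=1$. Then $\eta_t\asymp1/(t+1)$ and $\Theta_{s,t}\lesssim\big(\frac{s+1}{t+1}\big)^c$, and the reverse bound holds once $s$ is past the last long step.

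Let $\pi^j$ be the restriction of $\pi$ to $I_j$, and let $q_j$ be its mass. We may ignore blocks with $q_j=0$. Define
\[
M^j_s=\max_{t\geqslant s}\frac{\pi^j[s,t]}{t-s+1}\quad(s\in\mathbb Z),\qquad X_j=\sum_{s\in I_{j-1}\cup I_j}M^j_s\geqslant q_j .
\]

We first show that $\Phi\asymp\sum_j2^{-j}X_j$. As a function of the weights, $\Phi$ is subadditive, so $\Phi\leqslant\sum_j\Phi(\pi^j)$. In $\Phi(\pi^j)$, the indices $s\in I_{j-1}\cup I_j$ contribute $O(2^{-j}X_j)$, because $\Lambda_{s,t}\gtrsim2^{-j}(t-s+1)$ for $t\in I_j$. For earlier $s$ and $t\in I_j$, the terms $r\in I_{j-1}$ alone give $\Lambda_{s,t}\gtrsim(2^j/(s+1))^{2c}$. As $c>1/2$, these $s$ contribute at most a constant times
\[
q_j\,2^{-2cj}\sum_{s<2^j}(s+1)^{2c-2}\lesssim2^{-j}q_j .
\]
Conversely, for large $j$ we have $\Lambda_{s,t}\lesssim2^{-j}(t-s+1)$ on $I_{j-1}\cup I_j$. So these $s$ contribute $\gtrsim2^{-j}X_j$ to $\Phi$, and each $s$ is counted at most twice. The finitely many remaining $j$ are covered by $\Phi\geqslant\sum_s\eta_s\pi_s$.

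It remains to estimate $X_j$. Let $N(\lambda)$ be the number of $s\in\mathbb Z$ with $M^j_s>\lambda$. Each run $J$ of this set satisfies
\[
\lambda|J|<\sum_{t\in J}\pi^j_t\leqslant2\lambda|J| .
\]
The first inequality follows by unrolling~\eqref{eq:Q}. The second holds because $M^j\leqslant\lambda$ at the index just before $J$. Every $t$ with $\pi^j_t>\lambda$ lies in a run, and the terms $\pi_t^j\leqslant\lambda/2$ contribute at most $\lambda N(\lambda)/2$ to the mass of the runs. Hence
\[
\frac1{2\lambda}\sum_{t:\,\pi^j_t>\lambda}\pi^j_t\;\leqslant\;N(\lambda)\;\leqslant\;\frac2\lambda\sum_{t:\,\pi^j_t>\lambda/2}\pi^j_t .
\]
For $\lambda\geqslant\lambda_0=2^{1-j}q_j$, the level set lies in $I_{j-1}\cup I_j$. Levels below $\lambda_0$ contribute at most $3q_j$ to $X_j$. Integrating over $\lambda$ and using $X_j\geqslant q_j$ gives $X_j\asymp\sum_{t\in I_j}\pi_t\big(1+\log_+(\pi_t/\bar\pi_t)\big)$. Theorem~\ref{thm:main} concludes the proof.

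\section{Short windows}\label{app:window}

We first record a fact used in this appendix and the next. Let $u_t=1/(\mu^2R_t)$, so that $u_0=1$ and
\begin{equation}\label{eq:u}
\frac1{u_t}=\frac{\theta_t^2}{u_{t-1}}+(\mu\eta_t)^2 .
\end{equation}
Since $\theta_t+\mu\eta_t=1$, the Cauchy--Schwarz inequality gives $u_t\leqslant u_{t-1}+1$.

To prove Theorem~\ref{thm:window}, take $\mu=1$ and write $\Phi_T$ for the value of $\Phi$ at horizon $T$. Suppose that $\Phi_T\leqslant\varepsilon\log(T/n_T)/T$ for all large $T$. By Theorem~\ref{thm:main}, it suffices to show that $\varepsilon\geqslant1/512$.

By~\eqref{eq:sqrt}, some $t\in(T-n_T,T]$ has $R_t\leqslant4\Phi_T$. It follows that $\eta[N+1,2N]\geqslant1/8$ for infinitely many $N$. Otherwise $R$ would eventually keep a fraction at least $(7/8)^2$ of its value over each doubling of time, and we would have $R_t\gtrsim t^{-1/2}$.

Take such an $N$, large, and put $n=\lceil n_{3N}\rceil$ and $A=\varepsilon\log(3N/n_{3N})$. Note that $nA/N\to0$. Let $J_j=(N+(j-1)n,\,N+jn]$ for $1\leqslant j\leqslant m+1$, where $m=\lceil N/n\rceil$, and let $G_j=\sum_{t\in J_j}\eta_t$. When $T$ is the last index of $J_j$, the weights lie in $J_j$ and $\Phi_T\leqslant A/N$.

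Each block thus contains a $t$ with $u_t\geqslant N/(4A)$. As $u$ grows by at most one per step, $R_t\leqslant8A/N$ for all $t\in[N,N+mn]$. Summing $\eta_t^2\leqslant R_t-R_{t-1}+2\eta_tR_{t-1}$ over $J_j$ gives, for $j\leqslant m$,
\[
\frac{G_j^2}n\leqslant\sum_{t\in J_j}\eta_t^2\leqslant\frac{8A}N(1+2G_j),\qquad\text{hence}\qquad G_j\leqslant\delta:=5\sqrt{nA/N}.
\]

Let $k\leqslant m$ be the first index with $G[1,k]\geqslant1/8$. Then $G[1,k]\leqslant1/4$. If $i<j\leqslant k$, $s\in J_i$ and $T$ ends $J_j$, then $\pi[s,T]=1$ and $\Lambda_{s,T}\leqslant2G[i,j]$. Thus $A/N\geqslant\sum_{i<j}G_i^2/(2nG[i,j])$. We multiply by $G_j$ and sum over $j\leqslant k$:
\[
\frac A{4N}\geqslant\sum_{i=1}^k\frac{G_i^2}{2n}\sum_{j=i+1}^k\frac{G_j}{G[i,j]} .
\]
Consider the indices $i$ with $G[1,i-1]\leqslant1/16$. For each of them, the inner sum is at least $\int_\delta^{1/16}\frac{dx}{x+\delta}\geqslant\log\frac1{32\delta}$. There are at most $2N/n$ of them and their $G_i$ sum to at least $1/16$, so their $G_i^2$ sum to at least $n/(512N)$. Therefore
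\[
A\geqslant\frac1{256}\log\frac1{32\delta}=\Big(\frac1{512}-o(1)\Big)\log\frac{3N}{n_{3N}},
\]
which gives $\varepsilon\geqslant1/512$.

\section{Unknown strong convexity constant}\label{app:robust}

We prove Theorem~\ref{thm:robust}. By Theorem~\ref{thm:main} and Corollary~\ref{cor:best}, price $A$ at $\mu$ implies
\begin{equation}\label{eq:price}
\min_{t\leqslant T}\mu R_t\leqslant\min_{t\leqslant T}\frac{R_t}{S_t}\leqslant\frac{A'}{\mu T}\quad\text{for all }T\geqslant1,\qquad\text{where }A'=768A .
\end{equation}

\paragraph{Proof of (i).} Since $R_t/S_t\geqslant\min\{\gamma_T,1/\mu\}$ for $t\leqslant T$, we get $\gamma_T\leqslant A'/(\mu T)$ for all $T>A'$. For the constant $\mu/\kappa$, this gives $\theta_t\geqslant1-A'/(\kappa t)$ for large $t$. So $R_t$ is at least a positive constant times $t^{-2A'/\kappa}$. By~\eqref{eq:price}, a finite price at $\mu/\kappa$ forces $2A'/\kappa\geqslant1$.

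\paragraph{Proof of (ii).} The class of problems shrinks as $\mu$ grows, so we may take $\mu=2^m$. The stages of cycle $j$ are indexed by the finite interval $Z_j=\{k:A_k\leqslant2^j\}$, and $Z_0$ is empty. Cycle $j$ has at most $2^j$ steps. Put $y_k=2^{m-k}$. In cycle $j$, the common step $\gamma^{(k)}$ of stage $k$ satisfies
\[
\gamma^{(k)}\leqslant\frac{2y_kA_k}{\mu2^j}.
\]
The steps of this stage sum to $y_k/\mu$, and the product of $\theta_t^2$ over it is at most $e^{-2y_k}$. Since $A_k\leqslant(3/2)^{|k-m|}A_m$, we also have
\begin{equation}\label{eq:series}
\sum_{k\in\mathbb Z}A_k\,(y_k+y_k^2)\,e^{-y_k/2}\leqslant CA_m .
\end{equation}

Let $r_j$ be the value of $R$ at the end of cycle $j$. We claim that
\begin{equation}\label{eq:rj}
r_j\leqslant\frac{CA_m}{\mu^22^j}.
\end{equation}
If $m\notin Z_j$, this follows from $R_t\leqslant1/\mu^2$. Suppose that $m\in Z_j$. A stage $k$ other than the last is followed by stage $k+1$, so it contributes at most $\gamma^{(k)}(y_k/\mu)e^{-y_k}$ to $r_j$. The last stage has $y_k\leqslant1$, so it obeys the same bound up to a factor $e$. Stage $m$ multiplies the contribution of earlier cycles by at most $e^{-2}$. By~\eqref{eq:series}, $r_j\leqslant e^{-2}r_{j-1}+CA_m/(\mu^22^j)$, and~\eqref{eq:rj} follows by induction.

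Now let $j$ be the last cycle completed at horizon $T$, so that $T<2^{j+2}$. If $m\notin Z_j$, then $T<4A_m$. In that case it is enough to note that $\Err\leqslant B^2/(2\mu)$, because $f(w)-f(w^\ast)\leqslant\|f'(w)\|^2/(2\mu)$.

Suppose then that $m\in Z_j$. Let $p$ be the index just before stage $k$ of cycle $j$. For all $s\leqslant p$,
\begin{equation}\label{eq:stage}
\max_{t\geqslant s}\frac{\pi[s,t]}{\Lambda_{s,t}}\leqslant\Theta_{s,p}^2\,\frac{\mu\,e^{1-y_k}}{y_k}.
\end{equation}
Indeed, if $k$ is not the last stage, then $\pi[s,t]=0$ unless $t$ lies beyond it. For such $t$, with $n$ the length of the stage, Jensen's inequality gives
\[
\Lambda_{s,t}\geqslant\Theta_{s,p}^{-2}\sum_{i=1}^n\gamma^{(k)}e^{2iy_k/n}\geqslant\Theta_{s,p}^{-2}\,\frac{y_k}\mu\,e^{y_k}
\]
(the left side is infinite if the steps are long). If $k$ is the last stage, then $y_k\leqslant1$ and $\pi_t=\mu\eta_t/y_k$ on it, which again gives~\eqref{eq:stage}.

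By~\eqref{eq:stage} with $k=m$, the indices before cycle $j$ contribute at most $\mu r_{j-1}$ to $\Phi$. By~\eqref{eq:stage} applied to stage $k+1$, a stage $k$ other than the last contributes at most $2e\,\gamma^{(k)}e^{-y_k/2}$. The last stage contributes at most $\gamma^{(k)}$, which obeys the same bound. Using~\eqref{eq:series} and~\eqref{eq:rj}, we get $\Phi\leqslant CA_m/(\mu2^j)\leqslant4CA_m/(\mu T)$, and Theorem~\ref{thm:main} gives the claim.

\paragraph{Proof of (iii).} Fix $T$. Take $k\in Z$ such that $U_k=T/(768A_k)>4$, and let $\mu=2^k$. By~\eqref{eq:price}, the sequence $u_t$ of~\eqref{eq:u} reaches $U_k$ by time $T$. It starts at $1$ and grows by at most one per step. So the steps with $u_{t-1}\in[U_k/2,U_k)$ have positive increments that total at least $U_k/2-1\geqslant U_k/4$.

By~\eqref{eq:u}, an increment can be positive only if $\mu\eta_t(1+u_{t-1})<2$, and it is at most $(1-\theta_t^2)u_t\leqslant2\mu\eta_tu_t$. For the steps above, the first condition gives $\mu\eta_t<4/U_k<1$, so that $\eta_t=\gamma_t$. We also have $u_t\leqslant2U_k$. With $z_{k,t}=2^k\gamma_tU_k$, we obtain
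\[
\frac{U_k}4\leqslant\sum_{t=1}^T4\,z_{k,t}\,1_{z_{k,t}<4}.
\]
By regularity, $z_{k+1,t}\geqslant\frac43z_{k,t}$, so $\sum_kz_{k,t}1_{z_{k,t}<4}\leqslant16$ for each $t$. Hence the $U_k$ with $k\in Z$ and $U_k>4$ sum to at most $256\,T$. Dividing by $T$ and letting $T\to\infty$ gives $\sum_{k\in Z}1/A_k\leqslant256\cdot768$.

\end{document}
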